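# Sharp central limit thresholds for Gibbs samplers in normal models with arbitrary priors on independent blocks

Claude

*Autonomous unpublished manuscript*

Chan and Geyer (1994) compare several routes to a central limit theorem (CLT) for a Markov chain sampler. Their main example is the mixed model of genetics,
$$y=\mu(g)+z+e,$$
where $g$, $z$ and $e$ are independent, and $z$ and $e$ are normal with known nonsingular variances $\Sigma_z$ and $\Sigma_e$. When $g$ has finitely many values, they show that the Gibbs sampler for $(g,z)$ given $y$ is Hilbert–Schmidt in every scan order. For an ergodic sampler this gives a CLT for every square-integrable function.

We determine how much of this survives when the distribution of $\mu(g)$ is arbitrary. Suppose that $g$ is updated as one block, and let the heritability $h$ be the largest eigenvalue of $\Sigma_z(\Sigma_z+\Sigma_e)^{-1}$. The estimates of the posterior means of $\mu(g)$ and $z$ have a CLT for every distribution of $\mu(g)$ if and only if
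$$h\le \tfrac14(2+\sqrt2)\approx 0.854 .$$
For $2<p<\infty$, the same is true of all functions in $L^p$ if and only if
$$h\le \frac12+\frac12\sqrt{\frac{p-2}{2p-2}} .\tag{1}$$

These are cases of a result for any nondegenerate normal likelihood with arbitrary proper priors on independent blocks. One number $\theta$, computed from the likelihood, decides the CLT in $L^p$ for every $p>2$. When $\theta<1$ it also gives the exact worst-case exponents of the mixing rate and the Monte Carlo error (Theorems 3 and 4).

None of this depends on the scan, but the Hilbert–Schmidt property does. In the mixed model with scalar variance matrices and $\sqrt2-1<h<\frac12$, it can fail for any prescribed family of splits of the coordinates of $z$ into two nonempty groups, updated on either side of $g$, and hold for all other splits (Theorem 7).

Earlier work covers several neighboring questions. Normal targets and bounded perturbations of them are treated by Schervish and Carlin (1992) and Amit (1996). Papaspiliopoulos and Roberts (2008) show that heavy-tailed errors can destroy geometric ergodicity under a flat prior. Here the errors stay normal and the damage is done by a proper prior. The counterexamples to the CLT of Davydov (1973), Häggström (2005) and Bradley (2025) are chains built for that purpose.

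The closest work we know is Block, Jia, Polyanskiy and Rakhlin (2022). They find when the $\chi^2$ information between a sub-Gaussian signal and its noisy version must be finite. In substance this is the threshold $h=\frac12$ for the two-block sampler to be Hilbert–Schmidt, and we borrow their device of widely spaced atoms. To our knowledge the exponent $\theta$, the CLT thresholds and the classification of scans are new.

**The model.** Let $u=(u_1,\dots,u_m)$ with $u_i\in\mathbb R^{d_i}$, and let $z\in\mathbb R^r$, where $r=0$ is allowed. Fix a positive definite quadratic form $H(u,z)$. A *prior* is any product $\nu=\nu_1\times\cdots\times\nu_m$ of probability measures on the blocks, and the target is
$$\pi(du,dz)\propto e^{-H(u,z)}\,\nu(du)\,dz .$$
Data would only translate $H$, and the class of priors is translation invariant, so centering $H$ loses nothing. Completing the square gives
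$$H(u,z)=G(u)+H(0,z-Mu),\qquad G(u)=\tfrac12u^TRu,$$
with $R$ positive definite. The marginal distribution of $u$ is proportional to $e^{-G}\nu$, so
$$\int e^{G}\,d\pi<\infty. \tag{2}$$

Let $P_1,\dots,P_{m+r}$ be the Gibbs updates of the blocks $u_i$ and of the coordinates of $z$. They are orthogonal projections on $L^2(\pi)$. A *scan* is a finite convex combination $T$ of finite products of the $P_j$ in which every $P_j$ occurs. This includes fixed orders, random sequence scans and the random scan. The adjoint of a scan is a scan.

Once all variables have been updated, the state has a positive density with respect to $\pi$. Hence the chain is Harris ergodic, and its limit laws do not depend on where it starts [see Chan and Geyer (1994)]. We take the chain $X_0,X_1,\dots$ to be stationary and write $\pi_nf=n^{-1}\sum_{j<n}f(X_j)$. We say that $f$ *has a CLT* if $n\operatorname{var}\pi_nf$ has a finite limit $\sigma^2$ and $\sqrt n(\pi_nf-\pi f)$ converges weakly to $N(0,\sigma^2)$. The strong mixing coefficient is
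$$\alpha(n)=\sup_{A,A'}\big|\Pr(X_0\in A,\ X_n\in A')-\pi(A)\pi(A')\big| .$$

The number $\theta$ is defined by an energy barrier, as in simulated annealing [Holley and Stroock (1988)]. An update of a block leaves $z$ fixed, so the energy needed to move from $u$ to $u'$ is
$$W(u,u')=\min_z\max\{H(u,z),H(u',z)\}.$$
For $S\subset\{1,\dots,m\}$ let $u_S$ be $u$ with the blocks outside $S$ set to zero. A *path* is a sequence of subsets leading from $\{1,\dots,m\}$ to $\varnothing$, each step $S\to S'$ adding or deleting one element. Put
$$B(u,v)=\min_{\text{paths}}\ \max_{\text{steps}}\ W(u_S+v_{S^c},\,u_{S'}+v_{S'^c}),\qquad B(u)=B(u,0),$$
and
$$\theta=\min_{u\ne0}\frac{G(u)}{B(u)} . \tag{3}$$
Since $\sqrt H$ is a norm, $\sqrt W$ and $\sqrt B$ are Lipschitz and homogeneous of degree one, and $W$ is convex. Also $W(u,u')\ge W(u,u)=G(u)$. Thus the minimum in (3) is attained and $0<\theta\le1$. It is evaluated in Theorem 6.

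Below, $c$ and $C$ are positive constants. They may depend on $H$, the prior, the scan and fixed exponents, but not on $n$ or on the functions involved.

**Central limit theorems.** In this section $g$ denotes a function, and $L_0^2(\pi)$ is the space of square-integrable functions with mean zero. Let
$$\mathcal E(g)=\sum_j\|g-P_jg\|^2 .$$
We use the condition of Kipnis and Varadhan (1986), which is inequality (8) of Chan and Geyer. The first lemma extends it to nonreversible scans by the sector argument of Varadhan (1995). Comparisons like (4) also underlie the results on spectral gaps of different scans in Chlebicka, Łatuszyński and Miasojedow (2023) and Kwon, Jones and Qin (2026).

LEMMA 1. *Every scan satisfies, for $f,g\in L^2(\pi)$,*
$$c\,\mathcal E(g)\le\|g\|^2-\|Tg\|^2\le2(g,(I-T)g),\qquad |(f,(I-T)g)|\le C\sqrt{\mathcal E(f)\mathcal E(g)}. \tag{4}$$
*If $f\in L^2_0(\pi)$ and $(f,g)\le K\sqrt{\mathcal E(g)}$ for all $g$, then $n\operatorname{var}\pi_nf\le CK^2$ for all $n$, and $f$ has a CLT.*

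PROOF. For a product $T=P_{j_l}\cdots P_{j_1}$ put $g_0=g$, $g_k=P_{j_k}g_{k-1}$ and $\delta_k=g_{k-1}-g_k$. Then
$$\|g\|^2-\|Tg\|^2=\sum_k\|\delta_k\|^2,\qquad \|\delta_k-(I-P_{j_k})g\|\le\sum_{i<k}\|\delta_i\| .$$
By induction, $\sum_k\|\delta_k\|^2$ and $\sum_k\|(I-P_{j_k})g\|^2$ are within constant factors of each other. Moreover $(f,(I-T)g)=\sum_k((I-P_{j_k})f,\delta_k)$. Averaging over the products, and using convexity of $\|\cdot\|^2$, gives the first and last inequalities in (4). The two sides of the middle one differ by $\|g-Tg\|^2$.

Now solve $(n^{-1}+I-T)g=f$. Taking the inner product with $g$ gives
$$n^{-1}\|g\|^2+c\,\mathcal E(g)\le K\sqrt{\mathcal E(g)},$$
so $\mathcal E(g)\le CK^2$ and $\|g\|^2\le CK^2n$. We have
$$\sum_{j<n}f(X_j)=\sum_{j<n}\big[g(X_{j+1})-Tg(X_j)\big]+g(X_0)-g(X_n)+\pi_ng .$$
The sum on the right is a martingale whose increments have variance $\|g\|^2-\|Tg\|^2\le CK^2$. The rest has norm at most $3\|g\|$. This proves the variance bound.

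By ergodicity, $\sqrt{\mathcal E}$ is a norm on $L_0^2(\pi)$. By (4), the form $(\phi,(I-T)g)$ is bounded and coercive on the completion. The Lax–Milgram theorem therefore solves $(I-T)g=f$ weakly in the completion. Approximate the solution by $g_k\in L_0^2(\pi)$ and put $f_k=(I-T)g_k$. Then $f-f_k$ satisfies the hypothesis of the lemma with constants $K_k\to0$, so
$$\sup_n\, n\operatorname{var}\pi_n(f-f_k)\to0 .$$
Every function in the range of $I-T$ has a CLT [Gordin and Lifšic (1978); Theorem 7 of Chan and Geyer]. The last display passes the convergence of the variance and the normal limit from $f_k$ to $f$. □

The next lemma verifies the condition. It must hold for priors that put no mass near the origin, and it cannot afford to lose a factor $e^{C|u|}$, because the thresholds are to include their endpoints. We therefore connect each $u$ to a bounded point lying in nearly the same direction.

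LEMMA 2. *Fix a prior and $\varepsilon>0$, and put*
$$\tau(u)=(1+|u|)^{-2}\exp\big[\max\{B(u)-G(u),\ \varepsilon G(u)\}\big].$$
*For every bounded measurable $g$ there is a number $c_g$ with $|c_g|\le\sup|g|$ such that*
$$\int\frac{(g-c_g)^2}{\tau}\,d\pi\le C\,\mathcal E(g). \tag{5}$$

PROOF. Let $F(u)=E(g\mid u)$. The conditional distributions of $z$ given $u$ are translates of one nondegenerate normal distribution, whose random scan Gibbs sampler has a spectral gap [Amit (1996)]. Hence $\|g-F\|^2\le C\mathcal E(g)$. Since $\tau$ is bounded away from zero, it suffices to prove (5) with $F$ in place of $g$ on the left.

Define
$$\Delta(u)=\int\Big[(g-F)^2+\sum_{i\le m}(g-P_ig)^2\Big](u,z)\,e^{-H(u,z)}\,dz,$$
so that $\int\Delta\,d\nu\le C\mathcal E(g)$. (When $r=0$, omit the integrals over $z$.) If $u$ and $u'$ differ only in block $i$, then $P_ig(u,z)=P_ig(u',z)$. Thus $F(u)-F(u')$ is a sum of four differences appearing in $\Delta(u)$ and $\Delta(u')$, and
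$$[F(u)-F(u')]^2\int e^{-\max\{H(u,z),H(u',z)\}}dz\le4[\Delta(u)+\Delta(u')].$$
The $z$ attaining $W(u,u')$ has norm at most $C(|u|+|u'|)$. On the ball of radius $(1+|u|+|u'|)^{-1}$ about it, both energies are at most $W(u,u')+C$. So the integral is at least $c(1+|u|+|u'|)^{-r}e^{-W(u,u')}$. Summing along an optimal path without repetitions gives, for all $u$ and $v$,
$$[F(u)-F(v)]^2\le C(1+|u|+|v|)^re^{B(u,v)}\sum_S\Delta(u_S+v_{S^c}). \tag{6}$$
Because $\nu$ is a product measure, the last sum has $(\nu\times\nu)$-integral $2^m\int\Delta\,d\nu\le C\mathcal E(g)$.

Put $\Psi(u)=\max\{B(u),(1+\varepsilon)G(u)\}$. For $0\le s\le1$ we have $u_S+su_{S^c}=(1-s)u_S+su$. Convexity of $W$ then gives
$$B(u,su)\le(1-s)B(u)+sG(u)\le\Psi(u)-s\varepsilon G(u).$$
Suppose that $0<|v|\le|u|$ and that the unit vectors along $u$ and $v$ are within $\eta$ of each other. Take $s=|v|/|u|$. Then $|v-su|\le\eta|v|$, so $B(u,v)\le B(u,su)+C\eta|u||v|$. For $\eta$ small enough, depending only on $H$ and $\varepsilon$, it follows that
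$$B(u,v)\le\Psi(u)-c|u||v| . \tag{7}$$

Partition the nonzero vectors into finitely many Borel cones, in each of which the unit vectors are within $\eta$ of one another. Choose $\rho$ so large that $U=\{|v|\le\rho\}$ has positive prior measure, and every cone of positive measure has positive measure in $\{1/\rho\le|v|\le\rho\}$. For $u\in U$ let $U_u=U$. For $u\notin U$ let $U_u$ be the part of the cone of $u$ that lies in this shell. Then $\nu(U_u)\ge c$ for $\nu$-almost all $u$. By (7) when $u\notin U$, and by boundedness when $u\in U$,
$$(1+|u|+|v|)^re^{B(u,v)}\le C\tau(u)e^{G(u)},\qquad v\in U_u .$$
Hence (6) yields
$$\int\!\!\int_{v\in U_u}\frac{[F(u)-F(v)]^2}{\tau(u)e^{G(u)}}\,\nu(dv)\,\nu(du)\le C\mathcal E(g). \tag{8}$$

Let $c_g$ be the $\nu$-average of $F$ over $U$. Restricting (8) to $u\in U$ gives $\int_U(F-c_g)^2d\nu\le C\mathcal E(g)$. Now average the inequality
$$[F(u)-c_g]^2\le2[F(u)-F(v)]^2+2[F(v)-c_g]^2$$
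over $v\in U_u$, and integrate against $\tau^{-1}e^{-G}d\nu$. By (8), the result is (5) for $F$. □

If $\pi f=0$, then $(f,g)=(f,g-c_g)$. So (5) and Cauchy–Schwarz verify the hypothesis of Lemma 1 for bounded $g$, and hence by continuity for all $g$. Thus
$$n\operatorname{var}\pi_nf\le C\int f^2\tau\,d\pi\qquad\text{when }\pi f=0, \tag{9}$$
and $f$ has a CLT whenever the right-hand side is finite.

THEOREM 3. *Let $2<p\le\infty$. The following hold for every prior and every scan.*

(a) *If $\theta(1-1/p)\ge\frac12$, every $f\in L^p(\pi)$ has a CLT. If $\theta\ge\frac12$, every linear function of $(u,z)$ has a CLT.*

(b) *If $\theta(1-1/p)<\frac12$, then $E|\pi_nf-\pi f|\le C\|f\|_p\,n^{-\theta(1-1/p)}$ for all $f\in L^p(\pi)$.*

(c) *If $\theta<1$, then $\alpha(n)\le Cn^{-\theta/(1-\theta)}$.*

PROOF. By (2) and Hölder's inequality,
$$\int f^2e^{(1-2/p)G}\,d\pi\le C\|f\|_p^2 . \tag{10}$$
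For (a), take $\varepsilon=1-2/p$. The hypothesis gives $B-G\le\varepsilon G$, so $\tau=(1+|u|)^{-2}e^{\varepsilon G}$, and (10) makes the right-hand side of (9) finite. For a centered linear function take $\varepsilon=1$, and use (2) and $E(f^2\mid u)=O((1+|u|)^2)$.

For (b) we prove a little more, which will be needed for the lower bound. Fix a bounded set $U$ of values of $u$ with $\pi(U)>0$, and center functions by
$$\phi^\circ=\phi-(\pi\phi)1_U/\pi(U).$$
Let $0<\theta_1<1$ and $b\ge0$. We claim that if $\phi\in L^p(\pi)$ vanishes outside $\{B\le G/\theta_1+b\}$, then
$$E|\pi_n\phi^\circ|\le Ce^{b/2}\|\phi\|_p\,n^{-\min\{1/2,\ \theta_1(1-1/p)\}}, \tag{11}$$
with $C$ independent of $b$.

Take $\varepsilon=1/\theta_1-1$, so that $\tau\le e^{b+\varepsilon G}$ wherever $\phi\ne0$. Write $\phi=\phi_1+\phi_2$, where $\phi_1=\phi1\{G\le\theta_1\log n\}$. By (2), $\pi(G>\theta_1\log n)\le Cn^{-\theta_1}$, so
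$$E|\pi_n\phi_2^\circ|\le2\|\phi_2\|_1\le C\|\phi\|_p\,n^{-\theta_1(1-1/p)} .$$
Since $\tau$ is bounded on $U$ and bounded away from zero, (9) and (10) give
$$n\operatorname{var}\pi_n\phi_1^\circ\le C\int\phi_1^2\tau\,d\pi\le Ce^b\|\phi\|_p^2\,n^{\max\{0,\ 1-2\theta_1(1-1/p)\}} .$$
This proves (11). Part (b) is the case $\theta_1=\theta$, $b=0$, $\phi=f-\pi f$.

For (c) we use the standard argument for weak Poincaré inequalities [Röckner and Wang (2001); Andrieu, Lee, Power and Wang (2022)]. Put $a=\theta/(1-\theta)$ and $\varepsilon=1/a$, so that $\tau\le e^{G/a}$. If $\pi g=0$ and $|g|\le1$, then (5) and (2) give, for all $s>0$,
$$\|g\|^2\le Cs\,\mathcal E(g)+4\pi(\tau>s)\le Cs\,\mathcal E(g)+Cs^{-a}.$$
Choosing $s$ to make the last term $\|g\|^2/2$ gives $\mathcal E(g)\ge c\|g\|^{2+2/a}$. By (4), the numbers $v_n=\|T^ng\|^2$ satisfy $v_{n+1}\le v_n-cv_n^{1+1/a}$. So $v_n^{-1/a}$ increases by at least $c/a$ at each step, and $v_n\le Cn^{-a}$. The same holds for $T^*$. Apply these bounds to centered indicators in
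$$|(f,T^ng)|\le\|T^{*k}f\|\,\|T^{n-k}g\|,\qquad k=\lfloor n/2\rfloor. \qquad\square$$

**Lower bounds.** A single prior shows that no threshold or exponent in Theorem 3 can be improved. Heavy tails are not needed. The prior has a sparse sequence of distant modes, and along a sequence of run lengths the error is dominated by the first mode that the sampler has not yet found.

Among the minimizers in (3), let $u^*$ be one with the fewest nonzero blocks.

THEOREM 4. *Suppose that $\theta<1$. There is a prior, with a positive smooth density and an everywhere finite moment generating function, for which every scan has the following properties.*

(a) *$\limsup_n\log\alpha(n)/\log n=-\theta/(1-\theta)$. In particular, the chain is not geometrically ergodic.*

(b) *Let $f$ and $\beta$ be given by either*

- *$f=e^{G/p}$ and $\beta=\theta(1-1/p)$, where $2<p<\infty$; or*
- *$f=u^{*T}u$ or $f=1\{u^{*T}u>0\}$, and $\beta=\theta$.*

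*If $\beta<\frac12$, then for every $\delta>0$ there are integers $n_k\to\infty$ such that*
$$\Pr\big(\pi_{n_k}f-\pi f\le-n_k^{-\beta-\delta}\big)\to1 .$$

PROOF. Put $t_k=2^{2^k}$. Let $\nu_i$ be the distribution of $t_{K_i}u_i^*+\xi_i$, where $K_i$ and $\xi_i$ are independent, $\Pr(K_i=k)\propto\exp(-t_k^{3/2})$ for $k\ge1$, and $\xi_i$ has density proportional to $\exp(-|\xi|^4)$. This prior has the stated regularity. Write $t=t_k$, $B^*=B(u^*)$ and $G^*=G(u^*)=\theta B^*$. All limits are as $k\to\infty$.

Let $S^*$ index the nonzero blocks of $u^*$. For $S\subset S^*$ define
$$D_S=\{u:\ |u_i-t(u^*_S)_i|\le t^{3/4}\text{ for all }i\}.$$
For large $k$ these boxes are disjoint. Let $D=D_{S^*}$, let $V$ be the union of the other boxes, and let $N$ be the complement of $D\cup V$. A point of $N$ can arise only if some $K_i>k$ or some $|\xi_i|>t^{3/4}/2$. On $D$ we have $G=(G^*+o(1))t^2$, and $\nu(D)=e^{-o(t^2)}$. Therefore
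$$\pi(N)\le Ce^{-ct^3},\qquad \pi(D)=e^{-(G^*+o(1))t^2}. \tag{12}$$

Let $\mathcal S$ consist of the subsets of $S^*$ that can be reached from $S^*$ by steps $S\to S'$ with $W(u^*_S,u^*_{S'})<B^*$. By the definition of $B^*$, $\varnothing\notin\mathcal S$. Put $A=\bigcup_{S\in\mathcal S}D_S$. Then $D\subset A\subset\{|u|\ge ct\}$, so $\pi(A)\to0$.

Consider one stationary update of a block, from $(u,z)$ to $(u',z)$, with $u\in A$ and $u'\notin A\cup N$. Then $u\in D_S$ and $u'\in D_{S'}$, where $S\in\mathcal S$, $S'\notin\mathcal S$, and the two sets differ in one element. Hence
$$\max\{H(u,z),H(u',z)\}\ge W(u,u')\ge(B^*-o(1))t^2 .$$
Both states have distribution $\pi$, and $\int e^{sH}d\pi<\infty$ for every $s<1$. So such a move has probability at most $e^{-(B^*-o(1))t^2}$. Updates of $z$ cannot leave $A$, and an iteration contains a bounded number of updates. Together with (12) and stationarity, this gives
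$$\Pr(X_0\notin A,\ X_1\in A)=\Pr(X_0\in A,\ X_1\notin A)\le e^{-(B^*-o(1))t^2}. \tag{13}$$

For (a), take $n=\lfloor e^{(B^*-G^*-\eta)t^2}\rfloor$ with $\eta>0$ small. By (12) and (13),
$$\alpha(n)\ge\pi(A)-ne^{-(B^*-o(1))t^2}-\pi(A)^2\ge e^{-(G^*+o(1))t^2}.$$
Letting $\eta\to0$ gives the lower bound on the limit superior, and Theorem 3(c) gives the upper bound. A geometrically ergodic chain has exponentially decreasing $\alpha(n)$ [Chan and Geyer (1994), proof of Theorem 2].

For (b), put $f_0=f-\pi f$. In every case (12) gives
$$\pi(f_01_D)\ge e^{-(\beta B^*+o(1))t^2}. \tag{14}$$
By the choice of $u^*$, no $u_S^*$ with $S$ a nonempty proper subset of $S^*$ is a minimizer in (3). So there is a $\theta_1\in(\theta,1)$ such that
$$B\le G/\theta_1+o(t^2)\quad\text{uniformly on }V.$$
In the first case $f\in L^p(\pi)$ by (2). In the second, $f\in L^p(\pi)$ for all finite $p$, and we choose $p>2$ so that $\theta_1(1-1/p)>\theta$. In both cases
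$$\gamma=\min\{\tfrac12,\ \theta_1(1-1/p)\}>\beta .$$

Take $n=n_k=\lfloor e^{(B^*-\eta)t^2}\rfloor$, with $\eta>0$ so small that
$$\min\{\gamma,\beta+\delta\}(B^*-\eta)>\beta B^*.$$
By (12) and (13), the states $X_0,\dots,X_{n-1}$ avoid $A\cup N$ with probability tending to 1. On this event they all lie in $V$, and
$$\pi_nf_0=\pi_n(f_01_V)^\circ-\big[\pi(f_01_D)+\pi(f_01_N)\big]\frac{\pi_n1_U}{\pi(U)} .$$
By (11), the first term has expected absolute value at most $e^{o(t^2)}n^{-\gamma}$, which is negligible compared with (14). So is $\pi(f_01_N)$, by (12) and Hölder's inequality. The ratio tends to 1 by the ergodic theorem. Hence, with probability tending to 1,
$$\pi_nf_0\le-\tfrac12\pi(f_01_D)\le-n^{-\beta-\delta}. \qquad\square$$

When $\beta+\delta<\frac12$, part (b) shows that $\sqrt n(\pi_nf-\pi f)$ is not even tight. Combining the two theorems gives the thresholds.

COROLLARY 5. *Fix $H$, a scan and $2<p\le\infty$. Every $f\in L^p(\pi)$ has a CLT for every prior if and only if $\theta(1-1/p)\ge\frac12$. Every linear function has a CLT for every prior if and only if $\theta\ge\frac12$.*

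**Examples.** The number $\theta$ is bounded, and in some cases determined, by an eigenvalue. For given $u$ put $q_i=H(u_{\{i\}},0)$, and define
$$\lambda=\min_{u\ne0}\frac{G(u)}{q_1+\cdots+q_m}.$$

THEOREM 6. *Always $\theta\ge\min\{1,2\lambda\}$. Suppose that $\lambda<\frac12$. Then $\theta<1$, and:*

(a) *if $m=1$, then $\theta=4\lambda(1-\lambda)$;*

(b) *if $m=2$ and $r=0$, then $\theta=2\lambda$.*

PROOF. First let $w=u_{\{i\}}$, and write $G=G(w)$ and $q=q_i$. Then $H(0,Mw)=q-G$. By projection, the $z$ attaining $W(w,0)$ has the form $sMw$ with $0\le s\le1$. The two energies there are $G+(1-s)^2(q-G)$ and $s^2(q-G)$. Hence
$$W(w,0)=\begin{cases}G,&q\le2G,\\ q^2/[4(q-G)],&q>2G.\end{cases} \tag{15}$$
In the second case $G/W=4x(1-x)$ with $x=G/q$. This proves (a). It also shows that $W(w,0)\le\max\{G,q/2\}$.

For the general bound put $L=\max\{G(u),\frac12\sum_iq_i\}$. Suppose a path has reached $w=u_S$ with $G(w)\le L$ and $|S|=k\ge2$. For $i\in S$,
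$$H(w-w_{\{i\}},Mw)=G(w)-w_i^T(Rw)_i+q_i. \tag{16}$$
The average of (16) over $i\in S$ is
$$(1-2/k)G(w)+k^{-1}\sum_{i\in S}q_i\le L .$$
So some block can be deleted by a step with $W\le L$, and the new point again has $G\le L$. The last deletion is covered by (15). Thus $B(u)\le L\le G(u)\max\{1,1/(2\lambda)\}$.

Now let $u$ attain $\lambda<\frac12$. Varying the scale of block $i$ shows that $u_i^T(Ru)_i=2\lambda q_i$. At $w=u$, therefore, (16) equals $G(u)+(1-2\lambda)q_i$. Since $z=Mu$ is the only point with $H(u,z)\le G(u)$, every step that changes $u$ has $W>G(u)$. Hence $\theta<1$.

In case (b), identity (16) reads $q_2=G(u)+(1-2\lambda)q_1$, while $G(u)=\lambda(q_1+q_2)$. These give $q_1=q_2$. Every path visits $\{1\}$ or $\{2\}$, so $B(u)\ge q_1=G(u)/(2\lambda)$. □

In the mixed model, identify the genotype with $u=\mu(g)-y$ and update it as one block. Its components may then be dependent in any way. We have
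$$H(u,z)=\tfrac12z^T\Sigma_z^{-1}z+\tfrac12(u+z)^T\Sigma_e^{-1}(u+z),\qquad G(u)=\tfrac12u^T(\Sigma_z+\Sigma_e)^{-1}u .$$
So $\lambda=1-h$. It follows that $\theta=1$ for $h\le\frac12$, and $\theta=4h(1-h)$ for $h>\frac12$. Corollary 5 gives (1) and the threshold $(2+\sqrt2)/4$. Beyond that threshold, the mean absolute error for a bounded function is $O(n^{-4h(1-h)})$, and the exponent is best possible. At $h=0.95$, for instance, the rate is $n^{-0.19}$.

The same $\theta$ applies to independent genotypes updated one at a time, provided $\Sigma_z$ and $\Sigma_e$ are multiples of the identity. In that case $H$ is a sum over individuals, so $B(u)\le\sum_iB(u_{\{i\}})$ and the minimum in (3) is attained on a single block.

A second example is linear regression with known error variance, a design $X$ of full column rank, and independent proper priors on the coefficients, which are updated one at a time. Here $\lambda$ is the smallest eigenvalue of $X^TX$ after the columns are scaled to length 1. If $\lambda\ge\frac14$, the estimates of the posterior means have a CLT for all priors, whatever the number of predictors. The constant $\frac14$ is sharp. For two predictors whose columns have cosine $\rho$, this CLT holds for all priors exactly when $|\rho|\le\frac34$.

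**Hilbert–Schmidt operators.** We return to the property that Chan and Geyer proved for every scan order. Consider the mixed model in $\mathbb R^d$ with $\Sigma_z=hI_d$, $\Sigma_e=(1-h)I_d$ and $u$ a single block. A fixed order updates the coordinates of $z$ in some set $I$, then $u$, and then those in the complement $J$. Call the unordered pair $\{I,J\}$ the *split* of the order, and call it *proper* if both sets are nonempty.

THEOREM 7. *In this model the following hold.*

(a) *If $h<\sqrt2-1$, every fixed order is Hilbert–Schmidt for every prior. If $h<\frac12$, this remains true of the orders that update $u$ first or last.*

(b) *If $\sqrt2-1<h<\frac12$ and $\mathcal F$ is any family of proper splits, there is a prior for which an order fails to be Hilbert–Schmidt exactly when its split is in $\mathcal F$.*

(c) *If $h>\frac12$, there is a prior for which no order is Hilbert–Schmidt.*

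PROOF. Put $w=-z$ and $\kappa=(1-h)/h$. In this proof, subscripts $I$ and $J$ select coordinates. Given $u$, the coordinates of $w-hu$ are independent $N(0,h(1-h))$. Let $\varphi_I$ be the joint density of those in $I$, with $\varphi_\varnothing=1$. Given $w$, the density of $u$ with respect to $\nu$ is
$$p(u\mid w)=\exp\Big\{\frac{\ell(w)^2-|u-w|^2}{2(1-h)}\Big\},$$
where $\ell(w)\ge0$ is fixed by normalization. Note that $\ell(w)\le|w|+C$.

The squared Hilbert–Schmidt norm on $L^2(\pi)$ is the double integral of the transition density from $x$ to $x'$ times that of the reversed order from $x'$ to $x$. For $x=(u,w_I',w_J)$ and $x'=(u',w_I,w_J')$ this product is
$$\varphi_I(w_I-hu_I)\,p(u'\mid w)\,\varphi_J(w'_J-hu'_J)\cdot\varphi_J(w_J-hu'_J)\,p(u\mid w)\,\varphi_I(w'_I-hu_I).$$
Integrating out $w'$ shows that the squared norm is
$$\int\psi_I(w)\psi_J(w)\,dw,\qquad \psi_I(w)=E[\varphi_I(w_I-hu_I)\mid w]. \tag{17}$$

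Suppose (17) is infinite. Since $\psi_I$ and $\psi_J$ are bounded, there is a sequence $w^n$, with $r_n=|w^n|\to\infty$, along which both are at least $e^{-o(r_n^2)}$. For fixed $\delta>0$, the values of $u$ with
$$|w^n_I-hu_I|>\delta r_n\qquad\text{or}\qquad|u-w^n|^2>\ell(w^n)^2+\delta r_n^2$$
contribute at most $Ce^{-c_\delta r_n^2}$ to $\psi_I(w^n)$. So for large $n$ the support of $\nu$ contains a point satisfying neither inequality. The same holds for $J$.

Let $\delta\to0$ slowly, divide these two points, $w^n$ and $\ell(w^n)$ by $r_n$, and pass to a subsequence. The limits $u,u',w,\ell$ satisfy
$$hu_I=w_I,\qquad hu'_J=w_J,\qquad \max\{|u-w|,|u'-w|\}\le\ell\le|w|=1. \tag{18}$$
Since $u_I-w_I=\kappa w_I$, and similarly for $J$, we get
$$\kappa|w_I|\le1,\qquad\kappa|w_J|\le1. \tag{19}$$
This forces $\kappa\le\sqrt2$, and it forces $\kappa\le1$ if the split is not proper. Part (a) follows.

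In (b) we have $1<\kappa<\sqrt2$. If $\mathcal F$ is empty, take a point mass. Otherwise, for each $\{I_0,J_0\}\in\mathcal F$ choose unit vectors $v$ and $v'$ whose supports are exactly $I_0$ and $J_0$. Choose them so that no subset sum of the $v_i^2$ equals a subset sum of the $v_j'^2$, apart from 0 and 1. For example, make the first sums all rational and the second, apart from 0 and 1, all irrational.

Assign the members of $\mathcal F$ cyclically to $k=1,2,\dots$. With $t=t_k=2^{2^k}$ and the vectors $v,v'$ of the $k$th split, put prior mass $2^{-k-1}$ on each of the two segments
$$\{xv+tv'\},\qquad\{tv+xv'\},\qquad t/h\le x\le(1+1/k)\,t/h,$$
with density proportional to $e^{x^2/2}$. These segments lie within $o(t)$ of $ta$ and $tb$, respectively, where
$$a=v/h+v',\qquad b=v+v'/h.$$

Let $\{I,J\}\in\mathcal F$, labeled so that $v$ is supported on $I$. For a large $k$ assigned to this split, consider the points
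$$w=sv+s'v'+w^\perp,\qquad s,s'\in[t,(1+1/k)t],\quad|s-s'|\le1/t,\quad|w^\perp|\le1,$$
with $w^\perp$ orthogonal to $v$ and $v'$. They form a set of volume at least $c/k$. Their squared distance from any point of the $k$th pair of segments is $(\kappa^2+o(1))t^2$. From all other segments it is at least $(2-o(1))t^2$. Hence, given such a $w$, the $k$th pair has conditional probability tending to 1.

The reflection exchanging $v$ and $v'$ exchanges the two segments and moves $w$ by $O(1/t)$. So the two segments have comparable conditional probabilities. On the first, $x$ has conditional density proportional to
$$\exp\Big\{\frac{x^2}2-\frac{(x-s)^2}{2(1-h)}\Big\}\ \propto\ \exp\Big\{-\frac{h(x-s/h)^2}{2(1-h)}\Big\},$$
on an interval containing $s/h$. Thus $|x-s/h|\le1$ with probability bounded away from zero, and on that event $|w_I-hu_I|\le2$. It follows that $\psi_I(w)\ge c$, and likewise $\psi_J(w)\ge c$. Since $\sum1/k$ diverges along every arithmetic progression, (17) is infinite.

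Conversely, suppose (17) is infinite for a split $\{I,J\}$, and take the limits (18). By (19) and $\kappa>1$, both $w_I$ and $w_J$ are nonzero, so $u$ and $u'$ are nonzero. Because $t_{k+1}/t_k\to\infty$, the two support points eventually come from the same pair of segments. Along a further subsequence this pair always has the same split $\{I_0,J_0\}\in\mathcal F$, and $t_k/r_n\to s\in(0,\infty)$. Then $u,u'\in\{sa,sb\}$. Each segment has mass $e^{-o(t_k^2)}$, so
$$\ell\le\min\{|sa-w|,|sb-w|\}.$$

If $u=u'$, then $w=hu$ and $|u-w|=\kappa>1$, contrary to (18). So, after exchanging $I$ and $J$ if necessary, $u=sa$ and $u'=sb$. Then (18) gives $|sa-w|=|sb-w|$. Since $|a|=|b|$ and $a-b=\kappa(v-v')$, this says that $v^Tw=v'^Tw$. From $w_I=sha_I$ and $w_J=shb_J$ we find
$$v^Tw=s\big[1-(1-h)|v_J|^2\big],\qquad v'^Tw=s\big[1-(1-h)|v'_I|^2\big].$$
Hence $|v_J|=|v'_I|$, and by the choice of $v$ and $v'$ the common value is 0 or 1. In either case $\{I,J\}=\{I_0,J_0\}\in\mathcal F$. This proves (b).

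For (c) use the prior of Theorem 4, which applies since $\theta=4h(1-h)<1$. For $p$ slightly above 2, the square-integrable function $e^{G/p}$ has no CLT. A Hilbert–Schmidt operator would make $I-T$ invertible on $L_0^2(\pi)$ and so give it one [Chan and Geyer (1994)]. □

In case (b), the order that updates $u$ last is Hilbert–Schmidt, so its $I-T$ is invertible. By (4), $\|g\|^2\le C\mathcal E(g)$ on $L_0^2(\pi)$, and then every scan has norm less than 1 on that space. Thus the Hilbert–Schmidt test can fail for one order and succeed for another, although the spectral gap it is meant to detect is present for both.

**Conclusion.** The finiteness assumption in Chan and Geyer's example cannot simply be removed. With scalar variance matrices and the genotype updated as one block, the conclusions that hold for every prior are lost in stages as $h$ increases.

| Conclusion, for every prior | True if | False if |
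|---|---|---|
| Every fixed order is Hilbert–Schmidt ($d\ge2$) | $h<\sqrt2-1$ | $\sqrt2-1<h<\frac12$ or $h>\frac12$ |
| Some fixed order is Hilbert–Schmidt | $h<\frac12$ | $h>\frac12$ |
| CLT for all of $L^p(\pi)$, $2<p<\infty$ | (1) holds | (1) fails |
| CLT for bounded and for linear functions | $h\le\frac14(2+\sqrt2)$ | $h>\frac14(2+\sqrt2)$ |

The last two rows hold for general variance matrices and for every scan.

The lower bounds use multimodal priors and hold along subsequences of run lengths. The upper bounds use prior independence of the blocks that are updated separately. Some restriction of that kind is necessary, since with arbitrary dependence between blocks the sampler may be reducible. We have not treated the endpoint $p=2$ of Corollary 5, or the Hilbert–Schmidt property at $h=\sqrt2-1$ and $h=\frac12$.

## REFERENCES

AMIT, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* **24** 122–140.

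ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50** 3592–3618.

BLOCK, A., JIA, Z., POLYANSKIY, Y. and RAKHLIN, A. (2022). Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.

BRADLEY, R. C. (2025). On the central limit question for strictly stationary, reversible Markov chains. arXiv:2508.12951.

CHAN, K. S. and GEYER, C. J. (1994). Discussion of "Markov chains for exploring posterior distributions" by L. Tierney. *Ann. Statist.* **22** 1747–1758.

CHLEBICKA, I., ŁATUSZYŃSKI, K. and MIASOJEDOW, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

DAVYDOV, YU. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* **18** 312–328.

GORDIN, M. I. and LIFŠIC, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* **19** 392–394.

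HÄGGSTRÖM, O. (2005). On the central limit theorem for geometrically ergodic Markov chains. *Probab. Theory Related Fields* **132** 74–82.

HOLLEY, R. and STROOCK, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* **115** 553–569.

KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

KWON, Y., JONES, G. and QIN, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

PAPASPILIOPOULOS, O. and ROBERTS, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* **36** 95–117.

RÖCKNER, M. and WANG, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.

SCHERVISH, M. J. and CARLIN, B. P. (1992). On the convergence of successive substitution sampling. *J. Comput. Graph. Statist.* **1** 111–127.

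VARADHAN, S. R. S. (1995). Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 273–285.
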